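# Neuron Drift without Heterogeneity: Tight Round Complexity of FedNLR with Identical Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNLR gives larger learning rates to more active neurons in order to protect a federated model from heterogeneous data. We show that this rule creates a drift of its own. Even when all clients hold the same data, it turns zero-mean gradient noise into a steady loss of activation.

Fix a ratio $\mu>1$ between the largest and smallest rate. Allow any adaptive base learning rate up to $1/(2LE)$, where $L$ is the smoothness constant and $E$ the number of local steps. For each small $\varepsilon$, we construct convex Huber regression problems, with two trained neurons and a frozen readout, on which FedNLR needs $\Omega(\varepsilon^{-3})$ rounds to reach excess loss $\varepsilon$ and $\Omega(\varepsilon^{-4})$ rounds to reach gradient norm $\varepsilon$. On the same problems, FedAvg with iterate averaging needs $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ rounds. The lower bounds hold with high probability for all iterates and, under a mild bound on the noise, for their whole convex hull.

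For identical clients we prove upper bounds whose leading terms match. The upper bound on the loss assumes convexity and a bounded initial sublevel set.

**Keywords:** Federated Learning; Neuron-wise Learning Rates; Lower Bounds

## 1 Introduction

Federated learning (FL) alternates local training on clients with averaging on a server [2]. Wang et al. [1] studied this process neuron by neuron. They observed that a neuron serving one class can lose activation on a client that lacks the class, and called the effect *neuron drift*. Their algorithm, FedNLR, recomputes a learning rate for every neuron in every round from its mean activation.

Their convergence result [1, Theorem 3] states an $O(1/\sqrt T)$ bound on the mean squared gradient over $T$ rounds. This is the generic nonconvex rate. FedAvg does much better on convex problems once its iterates are averaged, so one might expect the guarantee for FedNLR to improve in the same way. Identical clients look like the easiest case. They all compute the same rates, and they fix these rates before drawing their mini-batches.

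We show that this improvement is impossible. Noise repeatedly changes which neuron is the most active, and the rates change with it. As a result, two opposite gradients no longer cancel, and what remains of them always lowers the activations. Large steps strengthen this drift until it overwhelms the gradient, while small steps make little progress. Our contributions are:

- We identify a neuron drift caused by the learning rates themselves. At the step size of [1, Theorem 3], for every large $T$ there is a convex problem on which FedNLR starts at the optimum and ends with an expected excess loss bounded below independently of $T$.
- We prove lower bounds that hold for every adaptive base rate up to $1/(2LE)$. A polynomial gap to FedAvg remains for every sigmoid-shaped rule, including a softmax with fixed temperature.
- We prove matching upper bounds for identical clients. For convex losses with a bounded initial sublevel set, FedNLR keeps FedAvg's worst-case $O(\varepsilon^{-2})$ complexity exactly when $\mu-1=O(\sqrt\varepsilon)$, in the setting of Table 1.

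**Table 1: Rounds needed as $\varepsilon\to0$**, with $K$ identical clients, bounded $\mu$ and base rates at most $1/(2LE)$. Here $\delta=(\mu-1)/(\mu+1)$, $\sigma^2$ is the gradient variance, $\Delta$ is the initial excess loss, and $R$ is the radius of the initial sublevel set. The first row assumes convexity and $\sigma\le LR/4$.

| Target | FedNLR, worst case | FedAvg on the same hard instance |
|---|---|---|
| $F-F_*\le\varepsilon$ | $\Theta\big(\delta^2L\sigma^2R^4/(KE\varepsilon^3)\big)$ | $O(\varepsilon^{-1})$ |
| $\lVert\nabla F\rVert\le\varepsilon$, fixed $\mu>1$ | $\Theta\big(L\Delta\sigma^2/(KE\varepsilon^4)\big)$ | $O(\varepsilon^{-2})$ |

## 2 Related Work

**Rates that differ across clients.** Client-specific step sizes or preconditioners bias the limit of FL [3, 4]. Recent methods therefore align the preconditioners [5, 6], and convex guarantees are known for a shared preconditioner that changes slowly [7]. In our instances the clients are already perfectly aligned. The harm comes from the response of their common rates to the model.

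**Rates that change over time.** Adam can fail when its rate depends on the current stochastic gradient [8]. Choosing the rate before the sample is drawn restores the nonconvex guarantee [9]. FedNLR does this, and we show that it does not restore the convex guarantees. Bounded rates can also be viewed as a relative gradient error, which [10, 11] study without sampling noise.

**Lower bounds and noise-induced drift.** The $O(\varepsilon^{-4})$ bound for SGD [12] is optimal for nonconvex problems in high dimension [13]. Closest to our work, Drori and Shamir [14] show that it is tight for the individual iterates of SGD even on convex quadratics. Their bounds that allow aggregation of iterates use nonconvex functions. Ours allows both aggregation and adaptive steps on a convex function of two variables, where the same statement is false for SGD. Glasgow et al. [15] derive lower bounds for FedAvg from a bias caused by a changing Hessian. FedAvg has no such bias on our instances.

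Rectified noise is familiar from Brownian ratchets [16] and from label-noise SGD [17]. Our inequality (6) is a discrete form of Tanaka's formula. The upper bounds use the descent argument of [12] and the sublevel radius used in coordinate descent [18].

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** In each round, $K$ clients receive the global model $\mathbf w_t$ and take $E$ stochastic gradient steps with independent samples. The server averages their models into $\mathbf w_{t+1}$. All clients hold the same dataset, so they share the loss $F$. Its minimum value is $F_*$.

**Neuron-wise learning rates.** Let $\bar h_{l,m}$ be the mean activation, under $\mathbf w_t$, of neuron $m$ in a layer $l$ of width $M_l$. Throughout round $t$, FedNLR [1, Eqs. (15)–(16)] gives this neuron the rate

$$\hat\eta_{l,m}=\eta_t\,\frac{M_l\,e^{\bar h_{l,m}/T_l}}{\sum_i e^{\bar h_{l,i}/T_l}},\qquad T_l=\frac{\max_i\bar h_{l,i}-\min_i\bar h_{l,i}}{\ln\mu_l}.\tag{1}$$

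If all activations in a layer are equal, we take all rates equal. We write $\mu=\max_l\mu_l$ and $\delta=(\mu-1)/(\mu+1)$.

A schedule is *admissible* if $0\le\eta_t\le1/(2LE)$ and $\eta_t$ is chosen before the samples of round $t$ are drawn. It may depend on the entire past and on full knowledge of the problem.

**Assumption 1.** *$F$ is $L$-smooth. Stochastic gradients are unbiased and have variance at most $\sigma^2$.*

**Assumption 2.** *$F$ is convex, and $\{F\le F(\mathbf w_1)\}$ lies within distance $R$ of a minimizer $\mathbf w_*$.*

**Conventions for proofs.** Dividing the loss by $L$ and multiplying the rates by $L$ leaves the iterates unchanged. All proofs therefore take $L=1$, and use

$$\beta=\eta_tE\le\tfrac12,\qquad s=\sigma/\sqrt{KE}.$$

A linear combination $Y$ of independent uniform signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Hölder and Paley–Zygmund inequalities then give

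$$\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3},\qquad \Pr\Big(|Y|\ge\tfrac12\sqrt{\mathbb EY^2}\Big)\ge\tfrac3{16}.\tag{2}$$

## 4 Neuron Drift without Heterogeneity

**Example 1.** Two ReLU neurons receive the input $1$ and have weights $(10.5,9.5)$. Take $\mu=3$ and base rate $1$. Rule (1) gives rate $1.5$ to the more active neuron and $0.5$ to the other. The gradient $(1,-1)$ moves the weights to $(9,10)$, so the rates swap. The opposite gradient $(-1,1)$ then moves them to $(9.5,8.5)$. FedAvg would be back at its starting point, but under FedNLR both neurons have lost one unit of activation.

We now turn this example into a learning problem. Two neurons with input $1$ have activations $h_1,h_2$. A frozen readout computes

$$u=\frac{h_1-h_2}{\sqrt2},\qquad z=\frac{h_1+h_2}{\sqrt2}-B.$$

Let $H_b$ be the Huber function, equal to $x^2/2$ for $|x|\le b$ and to $b|x|-b^2/2$ otherwise.

**Definition 1.** *Let $0<\kappa\le L$ and $0<\kappa R\le\sigma$. In the instance $\mathcal I(\kappa,R)$, every client holds two samples, with labels $y=\pm\sigma/L$, and draws one uniformly at each step. The loss is*

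$$f(\mathbf w;y)=L\,H_{3\sigma/L}(u-y)+\kappa H_R(z).$$

Sample gradients have norm at most $4\sigma$, so an admissible round moves the weights by at most $4\sigma/L$. We start at $u=0$, with $z=0$ or $z=-R$, and take $B=R+8\sigma T/L$. Both weights then stay positive for $T$ rounds. We may therefore define $F$ with the activations replaced by the weights. This changes neither the run nor the loss on the convex hull of the iterates.

This $F$ is convex and satisfies Assumption 1, as well as the gradient bound assumed in [1]. It has the form

$$F-F_*=F_1(u)+\kappa H_R(z),$$

where $F_1$ is even and convex, and equals $Lu^2/2$ for $|u|\le2\sigma/L$. Hence

$$|F_1'(u)|\ge\min\{L|u|,2\sigma\}\ge\kappa|H_R'(u)|,\qquad F_1(u)\ge\kappa H_R(u).\tag{3}$$

From the starting point $(u,z)=(0,-R)$, the initial excess loss is $\kappa R^2/2$. By (3), Assumption 2 holds with radius $R$.

**Definition 2.** *A sigmoid-shaped rule gives the two neurons the rates $\eta_t(1+\rho(u))$ and $\eta_t(1-\rho(u))$, with $u$ evaluated at $\mathbf w_t$. Here $\rho:\mathbb R\to(-1,1)$ is odd, nondecreasing, concave on $[0,\infty)$ and not identically zero. We write $\Psi(u)=\int_0^u\rho$.*

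FedNLR is the rule $\rho(u)=\delta\operatorname{sign}(u)$, with $\Psi(u)=\delta|u|$. A fixed temperature gives $\rho(u)=\tanh(u/\theta)$ for some $\theta>0$. FedAvg corresponds to $\rho\equiv0$.

**Lemma 1.** *Let $L=1$ and $G=\kappa R$. Under an admissible schedule and a sigmoid-shaped rule or FedAvg, all iterates satisfy $|u|\le2\sigma$. One round maps $(u,z)$ to*

$$u'=(1-\tilde\beta)u+\zeta+r,\tag{4}$$

$$z'=z+\rho(u)(u'-u)+r',\tag{5}$$

*where $\tilde\beta=1-(1-\eta_t)^E\in[\beta/2,\beta]$ and $|r|,|r'|\le\beta G$. Given the past, $\zeta$ is a linear combination of the labels drawn in the round, with*

$$|\zeta|\le\beta\sigma,\qquad \beta^2s^2/4\le\mathbb E\zeta^2\le\beta^2s^2.$$

*For FedAvg, $r=0$.*

*Proof.* Write $\eta=\eta_t$ and $\rho=\rho(u)$. Both are fixed during the round. While $|u_e|\le2\sigma$, a local step is

$$u_{e+1}=u_e-\eta(u_e-y_e+\rho g_e),\qquad z_{e+1}=z_e-\eta\big(\rho(u_e-y_e)+g_e\big),$$

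where $g_e=\kappa H_R'(z_e)\in[-G,G]$. Thus $|u_{e+1}|\le2(1-\eta)\sigma+\eta(\sigma+G)\le2\sigma$. Also,

$$z_{e+1}-z_e=\rho(u_{e+1}-u_e)-\eta(1-\rho^2)g_e.$$

Unrolling the steps and averaging over clients gives (4) and (5), with

$$\zeta=\frac\eta K\sum_{k=1}^K\sum_{e=0}^{E-1}(1-\eta)^{E-1-e}y^k_e.$$

Each power of $1-\eta$ here lies in $[1/2,1]$, which gives the bounds on $\zeta$. □

The lemma explains the drift. Put $X=z-\Psi(u)$. Since $\Psi$ is convex, (5) gives

$$X'\le X+\beta G-J,\qquad J=\Psi(u')-\Psi(u)-\rho(u)(u'-u)\ge0.\tag{6}$$

The true gradient raises $X$ by at most $\beta G$, and movements of $u$ can only lower it. For FedNLR, $J=2\delta|u'|$ whenever the two neurons exchange rank.

**Theorem 1.** *Let $\mu>1$ and $\sigma>0$. Let the base rate be a constant $\eta\le1/(2LE)$ with $\eta LET\ge4$. There is an instance $\mathcal I(\kappa,R)$ on which FedNLR, started at the minimizer, satisfies*

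$$\mathbb Ez_{T+1}\le-c\,\delta\sigma\sqrt{L/K}\,\eta^{3/2}ET,\qquad \mathbb EF(\mathbf w_{T+1})-F_*\ge c\,\frac{\delta^2L\sigma^2\eta^2ET}{K},$$

*where $c>0$ is absolute. From the same point, FedAvg has expected excess loss at most $\eta\sigma^2/K$.*

*Proof.* Choose $G=\delta s\sqrt\beta/224$, $R=\beta TG$ and $\kappa=1/(\beta T)$. Define $U_1=0$ and $U_{t+1}=(1-\tilde\beta)U_t+\zeta_t$. By (4), $|u_t-U_t|\le2G$. Equations (4) and (5) give

$$\mathbb E(z_{t+1}-z_t)\le-\tfrac12\beta\delta\,\mathbb E|u_t|+2\beta G\le-\tfrac12\beta\delta\,\mathbb E|U_t|+3\beta G.$$

At least $T/2$ rounds satisfy $t-1\ge1/\beta$. For these rounds, $(1-\beta)^{2/\beta}\ge1/16$ implies

$$\mathbb EU_t^2\ge\frac{\beta^2s^2}4\sum_{0\le j<1/\beta}(1-\beta)^{2j}\ge\frac{\beta s^2}{64}.$$

So $\mathbb E|U_t|\ge s\sqrt\beta/14$ by (2). Summing over rounds,

$$\mathbb Ez_{T+1}\le-\beta T\big(\delta s\sqrt\beta/56-3G\big)=-R.$$

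By Jensen's inequality, the expected excess loss is at least $\kappa R^2/2=\beta TG^2/2$.

For FedAvg, $z_t=0$ and $\mathbb Eu_t^2\le\beta^2s^2/\tilde\beta\le2\beta s^2$. □

With the rate $\eta=\sqrt{K/T}$ used in [1], the expected activation falls by $\Omega(T^{1/4})$. The expected excess loss is at least $c\delta^2L\sigma^2E$, however large $T$ is.

## 5 Theoretical Analysis

### 5.1 Lower Bounds

Our main result shows that no admissible schedule avoids the cost of this drift. The instance is fixed before the schedule is chosen.

**Theorem 2.** *Run a sigmoid-shaped rule on $\mathcal I(\kappa,R)$ from $(u,z)=(0,-R)$, with any admissible schedule. Let $a>0$ solve $\Psi(a)=2^{11}\kappa R/L$, and let $\Lambda=1+\ln(1+\sigma/(\kappa R))$. Suppose that*

$$T\le\frac{\sigma^2}{2^{12}\,KE\,L\kappa a^2}.\tag{7}$$

*Then, with probability at least $1-\exp\big(-L/(2^{14}\kappa\Lambda)\big)$, every $\mathbf w\in\{\mathbf w_1,\dots,\mathbf w_{T+1}\}$ satisfies*

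$$F(\mathbf w)-F_*>\kappa R^2/32,\qquad\|\nabla F(\mathbf w)\|>\kappa R/4.\tag{8}$$

*If $\sigma\le LR/4$, then on the same event (8) holds throughout the convex hull of these iterates.*

The proof is in Appendix A. The convex hull contains every average of the iterates, even one whose weights are chosen in hindsight. For FedNLR, condition (7) becomes

$$T\le2^{-34}\,\frac{\delta^2L\sigma^2}{KE\,\kappa^3R^2}.\tag{9}$$

The same instance is easy for FedAvg with the usual iterate averaging [19].

**Proposition 1.** *From the same starting point, FedAvg with $\eta=1/(2LE)$ and $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$ satisfies*

$$\mathbb EF(\bar{\mathbf w})-F_*\le\frac{8L^2R^2}{\kappa T^2}+\frac{2\sigma^2}{LKET},\qquad\mathbb E\|\nabla F(\bar{\mathbf w})\|^2\le\frac{16L^2R^2}{T^2}+\frac{4\sigma^2}{KET}.$$

*Proof.* We have $|z_t|\le Re^{-\kappa(t-1)/2}$, so $|\bar z|\le4R/(\kappa T)$. By (4), $T\bar u$ is a combination of the independent $\zeta_t$ with coefficients at most $1/\tilde\beta\le4$. Hence $\mathbb E\bar u^2\le4s^2/T$. At $\bar{\mathbf w}$, the excess loss is $(\bar u^2+\kappa\bar z^2)/2$ and the gradient is $(\bar u,\kappa\bar z)$. □

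**Corollary 1.** *Fix $L,\sigma>0$ and let $\varepsilon\to0$. For every admissible schedule, the lower bounds below hold with probability $1-o(1)$, where $c>0$ is absolute.*

1. *Fix $R$. On an instance satisfying Assumptions 1 and 2, no FedNLR iterate has excess loss at most $\varepsilon$ within $c\,\delta^2L\sigma^2R^4/(KE\varepsilon^3)$ rounds. If $\sigma\le LR/4$, no convex combination of iterates does either.*
2. *Fix $\Delta$. On a convex instance satisfying Assumption 1 with $F(\mathbf w_1)-F_*=\Delta$, no convex combination of FedNLR iterates has gradient norm at most $\varepsilon$ within $c\,\delta^2L\Delta\sigma^2/(KE\varepsilon^4)$ rounds.*
3. *For fixed $K,E$, any fixed sigmoid-shaped rule needs $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-3})$ rounds on these two instances, in the same sense. Averaged FedAvg reaches the two targets with probability $0.9$ in $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ rounds.*

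*Proof.* For part 1, take $\kappa=32\varepsilon/R^2$. For part 2, take $R=\Delta/(2\varepsilon)$ and $\kappa=8\varepsilon^2/\Delta$, so that $\sigma\le LR/4$ for small $\varepsilon$. In both cases the conditions of Definition 1 hold for small $\varepsilon$, and $L/(\kappa\Lambda)\to\infty$. Now apply (9).

For part 3, concavity gives $\Psi(u)\ge\rho(1)u^2/2$ on $[0,1]$, with $\rho(1)>0$. Hence $a^2=O(\varepsilon)$ in (7). The claim about FedAvg follows from Proposition 1 and Markov's inequality. □

The results for FedNLR hold at every even width $M$. Split the neurons into two equal groups, and define $u$ and $z$ from the two group sums with $\sqrt M$ in place of $\sqrt2$. Neurons in one group remain equal, and the recursion is unchanged. To preserve Assumption 2, add $\kappa H_R$ of the distance to the subspace where each group is constant. This term vanishes along the run.

### 5.2 Matching Upper Bounds

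The next theorem allows any number of layers and any widths.

**Theorem 3.** *Consider FedNLR with identical clients under Assumption 1, with $\mu\le\bar\mu$. There is a constant $C$, depending only on $\bar\mu$, such that each of the following holds for a suitable constant admissible rate and a suitable $T$.*

1. *If $F(\mathbf w_1)-F_*\le\Delta$ and $\varepsilon^2\le L\Delta$, a uniformly random iterate has gradient norm at most $\varepsilon$ with probability at least $0.9$, where*
$$T\le C\Big(\frac{KL\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{KE\varepsilon^4}\Big).$$
2. *If Assumption 2 holds and $\varepsilon\le LR^2$, the average of $\mathbf w_{T/2+1},\dots,\mathbf w_T$ has excess loss at most $\varepsilon$ with probability at least $0.9$, where*
$$T\le C\Big(\frac{KLR^2}{\varepsilon}+\frac{\sigma^2R^2}{KE\varepsilon^2}+\frac{L\sigma R^3}{\sqrt E\,\varepsilon^2}+\frac{\delta^2L\sigma^2R^4}{KE\varepsilon^3}\Big).$$

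The proof is in Appendix B. For fixed $\mu>1$ and small $\varepsilon$, the last term dominates in each bound. Together with Corollary 1, this gives Table 1.

The bounds on the loss also match in $\delta$. Fix $L,R,K,E$ and $0<\sigma\le LR/4$, and let $\mu\le\bar\mu$ depend on $\varepsilon$. The worst-case number of rounds is $O(\varepsilon^{-2})$ if and only if $\delta^2\varepsilon^{-3}=O(\varepsilon^{-2})$, that is, $\mu-1=O(\sqrt\varepsilon)$. So FedNLR keeps the convex guarantee of FedAvg only if its rates become uniform as the target accuracy increases.

## 6 Conclusion

Learning rates that follow activations can turn gradient noise into neuron drift. For identical clients and admissible schedules, we determined the resulting worst-case cost for FedNLR. Its $\varepsilon^{-4}$ complexity for stationarity cannot be improved by convexity, adaptive base rates or iterate averaging. Its complexity for convex losses with a bounded initial sublevel set is $\varepsilon^{-3}$.

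These are worst-case results with unoptimized constants, and they do not contradict the experiments of [1]. The hard instances depend on the target accuracy, use a frozen readout, and have equal mean activations at the optimum. We leave open the effect of server momentum, of base rates above $1/(2LE)$, and of training all layers with cross-entropy.

## A Proof of Theorem 2

Set

$$\alpha=2^{-11},\qquad A=G/\alpha=\Psi(a),\qquad\gamma=\frac1{4\Lambda},\qquad v=\frac{\Psi(u)}A.$$

Since $\Psi(u)\le|u|$, we have $G\le A\le a$. Along the run, $0\le v\le2\alpha\sigma/G$. Define the potential

$$W=\chi(v)\,e^{4\gamma X/A},\qquad\chi(v)=1+\gamma\ln(1+v).$$

Then $1\le\chi(v)\le5/4$ along the run. The factor $\chi$ accounts for the progress that a schedule can make while the two activations are far apart.

### A.1 Lemmas

**Lemma 2.** *For every state reached by the run and every $\beta\in[0,1/2]$, one round satisfies*

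$$\mathbb E[W'\mid\text{past}]\le W\exp(\gamma a^2/s^2).$$

*Proof.* All expectations are conditional on the past. By symmetry, assume $u\ge0$. Write $\rho=\rho(u)$ and $j=J/A$. Let

$$\varphi(x)=\begin{cases}\ln(1+x),&x\ge0,\\ x,&x<0.\end{cases}$$

This function is increasing, concave and $1$-Lipschitz.

*Step 1: a pathwise bound.* Convexity gives $u\rho\ge\Psi(u)$. By (4) and the definition of $J$,

$$v'=v+\rho(u'-u)/A+j\le m+\rho\zeta/A+j,\qquad m=(1-\beta/2)v+\alpha\beta\ge0.$$

Therefore $\ln(1+v')\le\varphi(m+\rho\zeta/A)+j$.

If $4\gamma j\le1$, then $e^{-4\gamma j}\le1-2\gamma j$, so $\chi(v')e^{-4\gamma j}\le\chi(v')-2\gamma j$. If $4\gamma j>1$, then $\chi(v')e^{-4\gamma j}\le5/(4e)<1/2=1-2\gamma\Lambda$. In both cases, (6) yields

$$W'\le e^{4\gamma X/A}\,e^{4\gamma\alpha\beta}(1+\gamma Z),\qquad Z=\max\{\varphi(m+\rho\zeta/A)-j,\,-2\Lambda\}.\tag{10}$$

Also $m+|\rho\zeta|/A\le3\alpha\sigma/G$, so $Z\le\Lambda-1$.

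*Step 2: pairing the labels.* Pair each outcome of the round's labels with its negative. The two outcomes are equally likely and have opposite values of $\zeta$. Let $j_+$ be the value of $j$ at an outcome of the pair with $\zeta\ge0$. Put $n=\rho|\zeta|/A$ and

$$\Gamma=2\varphi(m)-\varphi(m+n)-\varphi(m-n)+j_+\ge0.$$

If neither value of $Z$ in the pair equals $-2\Lambda$, their sum is at most $2\varphi(m)-\Gamma$. Otherwise their sum is at most $-\Lambda-1\le2\varphi(m)-1$. Hence $\mathbb EZ\le\varphi(m)-\frac12\mathbb E\min\{1,\Gamma\}$. Bounding $\varphi(m)$ by the tangent at $v$ gives

$$\mathbb EZ\le\ln(1+v)+\alpha\beta-\Pi,\qquad\Pi=\frac{\beta v}{2(1+v)}+\frac12\mathbb E\min\{1,\Gamma\}.$$

Using $1\le\chi(v)\le5/4$ in (10), we obtain

$$\mathbb EW'\le W\exp\big(\gamma(5\alpha\beta-\tfrac45\Pi)\big).$$

It remains to show that

$$5\alpha\beta-\tfrac45\Pi\le a^2/s^2.\tag{11}$$

*Step 3: two immediate cases.* If $v\ge1$, then $\Pi\ge\beta/4$ and the left side of (11) is nonpositive. If $s<16a$, then $5\alpha\beta<1/256<a^2/s^2$.

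*Step 4: nearly equal activations.* Now assume $v<1$ and $s\ge16a$. Then $0\le u<a$ and $m\le2$. Put $q=\min\{1,\beta s/(8a)\}$. By (2), the event $|\zeta|\ge\beta s/4$ has probability at least $3/16$. We claim that $\Gamma\ge q^2/32$ on this event.

Suppose first that $\rho\ge A/(2a)$. Then $n\ge q$. Since $\varphi$ is concave and $\varphi''\le-1/16$ on $(0,3]$,

$$\Gamma\ge\varphi(m)+n\varphi'(m)-\varphi(m+n)\ge q^2/32.$$

Suppose instead that $\rho<A/(2a)$. We have $\rho(a)\ge\Psi(a)/a=A/a$. Concavity on $[u,a]$ and monotonicity beyond $a$ give

$$\rho(u+x)-\rho(u)\ge\frac{Ax}{2a^2}\qquad(0\le x\le a).$$

At the outcome with $\zeta\ge0$, equation (4) gives

$$u'-u\ge\beta s/4-\beta a-\beta G\ge\beta s/8\ge qa.$$

Therefore

$$j_+=\frac1A\int_0^{u'-u}\big(\rho(u+x)-\rho(u)\big)\,dx\ge\frac{q^2}4,$$

which proves the claim.

It follows that $\Pi\ge3q^2/1024=6\alpha q^2$. The left side of (11) is thus at most $\alpha(5\beta-4.8q^2)$. If $q=1$, this is negative. If $q<1$, then $\beta=8aq/s$, and

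$$\alpha\big(40aq/s-4.8q^2\big)\le84\,\alpha\,a^2/s^2\le a^2/s^2.\qquad\square$$

### A.2 Proof of Theorem 2

By Lemma 2, $W_t\exp(-(t-1)\gamma a^2/s^2)$ is a nonnegative supermartingale. Its initial value is $e^{-4\gamma R/A}$, and $W_t\ge e^{-3\gamma R/A}$ whenever $X_t\ge-3R/4$. The maximal inequality for nonnegative supermartingales gives

$$\Pr\Big(\max_{t\le T+1}X_t\ge-\tfrac34R\Big)\le\exp\Big(-\frac{\gamma R}A+\frac{\gamma Ta^2}{s^2}\Big)\le\exp\Big(-\frac1{2^{14}\kappa\Lambda}\Big).$$

The last step uses $R/A=1/(2^{11}\kappa)$ and (7).

Outside this event, every iterate satisfies $z_t<-3R/4+|u_t|$. So either $z_t<-R/4$ or $|u_t|>R/2$. By (3), each alternative implies (8).

If $\sigma\le R/4$, Lemma 1 gives $|u_t|\le R/2$. All iterates then lie in the half-plane $z<-R/4$. This half-plane is convex, and (8) holds throughout it. □

## B Proof of Theorem 3

Here $C$ denotes constants that depend only on $\bar\mu$. Write $\Delta_t=F(\mathbf w_t)-F_*$ and $\mathbf g_t=\nabla F(\mathbf w_t)$. Let $\mathbb E_t$ be expectation given the past at the start of round $t$.

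### B.1 Lemmas

**Lemma 3.** *If $K\beta$ is at most a sufficiently small constant depending on $\bar\mu$, then*

$$\mathbb E_t\Delta_{t+1}\le\Delta_t-\frac\beta{2\bar\mu}\|\mathbf g_t\|^2+C\beta^2s^2.\tag{12}$$

*If Assumption 2 also holds, put $\mathbf x_t=\mathbf w_t-\mathbf w_*$ and $\omega=\delta^2+K\beta$. Then*

$$\mathbb E_t\|\mathbf x_{t+1}\|^2\le\Big(1+\frac1T\Big)\|\mathbf x_t\|^2-\beta\Delta_t+C\beta^2s^2+C\beta^2T\omega\big(\|\mathbf g_t\|^2+\beta s^2\big).\tag{13}$$

*Proof.* All clients use the same diagonal matrix of rates $\eta P$. Within each layer, the multipliers have mean one and ratio at most $\mu$. Hence

$$\bar\mu^{-1}I\preceq P\preceq\bar\mu I,\qquad\|P-I\|\le\mu-1\le C\delta.$$

Let $Q$ be the largest conditional root-mean-square distance from a local iterate to $\mathbf w_t$. By smoothness and orthogonality of the noise increments,

$$Q\le\bar\mu\beta\big(\|\mathbf g_t\|+Q+\sigma/\sqrt E\big).$$

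So $Q\le2\bar\mu\beta(\|\mathbf g_t\|+\sqrt K s)$. We can therefore write

$$\mathbf w_{t+1}=\mathbf w_t-\beta P(\mathbf g_t+\mathbf e+\boldsymbol\xi),$$

where $\boldsymbol\xi$ is the average sampling noise and $\mathbf e$ is the average deviation of the local gradients from $\mathbf g_t$. They satisfy

$$\mathbb E_t\boldsymbol\xi=0,\qquad\mathbb E_t\|\boldsymbol\xi\|^2\le s^2,\qquad\mathbb E_t\|\mathbf e\|^2\le C\beta^2(\|\mathbf g_t\|^2+Ks^2).$$

In particular, $\mathbb E_t\|\mathbf w_{t+1}-\mathbf w_t\|^2\le C\beta^2(\|\mathbf g_t\|^2+s^2)$. Smoothness and Young's inequality give

$$\mathbb E_t\Delta_{t+1}\le\Delta_t-\frac{3\beta}{4\bar\mu}\|\mathbf g_t\|^2+C\beta\,\mathbb E_t\|\mathbf e\|^2+C\beta^2(\|\mathbf g_t\|^2+s^2).$$

For small $K\beta$, this implies (12).

For (13), put $\mathbf b=(P-I)\mathbf g_t+P\,\mathbb E_t\mathbf e$, so that $\|\mathbf b\|^2\le C\omega(\|\mathbf g_t\|^2+\beta s^2)$. By convexity and Young's inequality, the cross term in $\mathbb E_t\|\mathbf x_{t+1}\|^2$ is

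$$-2\beta\langle\mathbf x_t,\mathbf g_t+\mathbf b\rangle\le-2\beta\Delta_t+\|\mathbf x_t\|^2/T+\beta^2T\|\mathbf b\|^2.$$

Since $\|\mathbf g_t\|^2\le2\Delta_t$, the squared step contributes at most $\beta\Delta_t+C\beta^2s^2$ for small $\beta$. □

### B.2 Proof of Theorem 3

*Part 1.* Summing (12) gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathbf g_t\|^2\le C\Big(\frac\Delta{\beta T}+\beta s^2\Big).$$

Take $\beta$ to be a small multiple of $\min\{1/K,\varepsilon^2/s^2\}$, and $T$ a large multiple of $\Delta/(\beta\varepsilon^2)$. The right side is then at most $\varepsilon^2/10$, and Markov's inequality finishes the proof.

*Part 2.* We choose a small $c_1$, then a large $C_1$, then a small $c_2$, all depending only on $\bar\mu$. Let $\beta$ be the largest number satisfying

$$K\beta\le c_2,\qquad\beta s^2\le c_2\varepsilon,\qquad\beta s^2\omega\le c_2\varepsilon^2/R^2.\tag{14}$$

Take an even $T$ with $C_1R^2/\varepsilon\le\beta T\le2C_1R^2/\varepsilon$. The stated bound on $T$ follows from

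$$\frac1\beta=O\Big(K+\frac{s^2}\varepsilon+\frac{\sqrt K\,sR}\varepsilon+\frac{\delta^2s^2R^2}{\varepsilon^2}\Big).$$

Note that $\omega\le2$. Put $\ell=c_1\varepsilon/\omega$, and let $\tau$ be the first round with $\Delta_\tau\le\min\{\ell,\Delta_1\}$.

We first bound $\tau$. If $\Delta_1\le\ell$, then $\tau=1$, so suppose $\Delta_1>\ell$. Assumption 2 gives

$$\|\mathbf g_t\|\ge\min\{\Delta_t,\Delta_1\}/R.$$

Indeed, the segment from $\mathbf w_*$ to $\mathbf w_t$ reaches excess loss $\min\{\Delta_t,\Delta_1\}$ within distance $R$, and the slope of $F$ along it is nondecreasing. By (14), $\beta s^2\le2c_2\ell^2/(c_1R)^2$. So for small $c_2$ and $t<\tau$, inequality (12) gives

$$\mathbb E_t\Delta_{t+1}\le\Delta_t-\frac{\beta\min\{\Delta_t,\Delta_1\}^2}{4\bar\mu R^2}.$$

Define the increasing concave function

$$\Phi(x)=\int_0^x\max\{\ell,\min\{y,\Delta_1\}\}^{-2}\,dy.$$

For $t<\tau$, its tangent at $\Delta_t$ gives $\mathbb E_t\Phi(\Delta_{t+1})\le\Phi(\Delta_t)-\beta/(4\bar\mu R^2)$. Since $\Phi\ge0$ and $\Phi(\Delta_1)\le2/\ell$, optional stopping yields

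$$\mathbb E(\tau-1)\le\frac{8\bar\mu R^2}{\beta\ell}\le\frac{16\bar\mu}{c_1C_1}\,T.$$

For large $C_1$, we conclude that $\tau\le T/2+1$ with probability at least $0.95$.

We now bound the loss after round $\tau$. Let $V_t=\|\mathbf x_t\|^2+C'\beta T\omega\Delta_t$. Choose $C'$, depending only on $\bar\mu$, so that the gradient term of (12) cancels that of (13). Then

$$\mathbb E_tV_{t+1}\le(1+1/T)V_t-\beta\Delta_t+C\beta^2s^2(1+\beta T\omega).$$

Assumption 2 gives $V_\tau\le R^2+C'\beta T\omega\ell$. Multiply the recursion by $(1+1/T)^{-t}\in[1/e,1]$ and sum from $\tau$ to $T$. On the event $\tau\le T/2+1$, convexity shows that the tail average $\bar{\mathbf w}$ satisfies

$$\mathbb E_\tau F(\bar{\mathbf w})-F_*\le C\Big(\frac{R^2}{\beta T}+\omega\ell+\beta s^2+\beta^2s^2T\omega\Big)\le C\Big(\frac1{C_1}+c_1+c_2+2C_1c_2\Big)\varepsilon.$$

The constant $C$ here does not depend on $c_1,C_1,c_2$, so our choices make the right side at most $\varepsilon/20$. By Markov's inequality, the total failure probability is at most $0.1$. □
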